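# Whole-map Calibration Guarantees for Binary Segmentation under Summable Spatial Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of a segmentation model sees an entire probability map, whereas finite-sample calibration guarantees condition on the prediction at one pixel. We study calibration conditional on the whole map, measured in mean square and averaged over the pixels. Suppose that the coupling matrix of the joint field of binned scores and labels is bounded by a known summable function of the displacement. We construct a randomized *post-hoc* calibrator with whole-map error at most $\varepsilon$ and Brier score within $\varepsilon$ of the original. The number of images it needs does not depend on their size, and for a stationary field one sufficiently large image is enough. For decay $r^{-s}$ in dimension $d$, the condition $s>d$ is sharp: if $s\le d$ and there are enough bins, the number of images must grow at least linearly with the number of pixels. The dependence on $1/\varepsilon$ is at least exponential in the worst case, and at most $\exp(\mathrm{poly}(1/\varepsilon))$ when $s>2d$.

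## 1 Introduction

A predicted probability is useful when it can be taken at face value. In segmentation, the person using it has also seen every other pixel, and typically uses the map to choose a region: a suspected lesion, its boundary, or a connected component. Calibration at each pixel separately says little about such a choice.

Histogram binning has finite-sample guarantees for independent data (Gupta et al., 2020; Gupta & Ramdas, 2021). Viti & Holler (2026) extend them to dependent pixels through the coupling matrix of Chazottes et al. (2007). Their calibration theorem is pixel-wise. It assumes that, given the bin of a pixel, the other bins carry no information about its label. They leave open how to relax this assumption and how to obtain guarantees on regions. Both questions lead to conditioning on the whole map.

Let $\Omega=\prod_{i=1}^d\{1,\dots,N_i\}$ be the image domain, in raster (lexicographic) order, and let $m=|\Omega|$. A pre-trained model and a fixed binning scheme give scores $S_x\in A$, where $A\subset[0,1]$ has $B$ elements. The labels are $Y_x\in\{0,1\}$, and $P$ is the law of $Z=(S,Y)$. A *predictor* computes $h\in[0,1]^\Omega$ from $S$ and fresh independent randomness. A *calibrator* turns $n$ independent samples of $Z$ into a predictor.

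**Definition 1.1** (Whole-map error). The calibration error and the Brier score of a predictor are
$$
\mathrm{CE}_P(h)=\frac1m\sum_{x}\mathbb E\big(\mathbb E[Y_x\mid h]-h_x\big)^2,\qquad 
\mathrm{Br}_P(h)=\frac1m\sum_x\mathbb E(Y_x-h_x)^2 .
$$
The conditioning is on all of $h=(h_y)_{y\in\Omega}$.

**Definition 1.2** (Whole-map calibration). A calibrator is *$(\varepsilon,\alpha)$-calibrated* on a class of laws if, for every $P$ in the class, with probability at least $1-\alpha$ over the calibration data,
$$
\mathrm{CE}_P(h)\le\varepsilon\qquad\text{and}\qquad \mathrm{Br}_P(h)\le \mathrm{Br}_P(S)+\varepsilon .
$$

The second requirement excludes predictors that simply discard informative scores. The first is canonical calibration (Vaicenavicius et al., 2019) for $m$ simultaneous events, a notion known for its cost in high dimension. In multi-class problems, sharp binning schemes have exponentially many cells (Gupta & Ramdas, 2022), and testing canonical calibration takes exponentially many samples (Gopalan et al., 2024). Recent online forecasters avoid exponential dependence on the dimension (Peng, 2025; Fishelson & Mohri, 2026; Tang, 2027), but those guarantees do not preserve the accuracy of a given model.

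Weak dependence does not obviously help, because conditioning can destroy it (Rebeschini & van Handel, 2015). Here is a variant of their example. Let the labels be independent fair bits. Let $S_x$ encode the parities $Y_x\oplus Y_{x-e_i}$, and let the first pixel encode its own label. Only neighbouring pixels interact. A window of scores that avoids the first pixel says nothing about any single label, yet the whole score map determines every label. Histogram binning with distinct bin values therefore outputs about $1/2$ almost everywhere and has whole-map error about $1/4$.

El Alaoui & Montanari (2021) obtain local posterior marginals for pairwise observation models on amenable graphs when a small fraction of the true labels is revealed. A calibrator has no labels at test time, so it has to obtain locality by changing the scores.

**Our contribution.** We show that an arbitrarily small random change of the scores achieves this.

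- If the coupling matrix of $(S,Y)$ has a known summable profile, whole-map calibration needs a number of images independent of $\Omega$. Under stationarity, one large image suffices (Theorem 3.2). No conditional independence is assumed.
- For power-law profiles, summability is also necessary (Theorem 4.1 and Corollary 4.3).
- Under faster decay a simpler calibrator has explicit sample size $\exp(\mathrm{poly}(1/\varepsilon))$ (Theorem 3.4). An exponential is unavoidable even for nearest-neighbour dependence (Theorem 4.2).

Several tools are classical. Successive transport corrections and learning in the $\bar d$ distance come from Ornstein's theory (Ornstein, 1974; Ornstein & Weiss, 1990). The random-order entropy argument is the one behind the area theorem (Méasson et al., 2008). The damping of high degrees by noise is standard (O'Donnell, 2014). Hidden random labellings appear in the lower bounds of Gopalan et al. (2024).

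Section 2 proves the locality theorem, Section 3 turns it into a calibrator, and Section 4 gives the lower bounds. All proofs are in Appendix A.

## 2 Conditional Mixing under Spatial Dependence

### 2.1 The coupling matrix and block approximation

**Definition 2.1.** Let $D:\mathbb Z^d\setminus\{0\}\to[0,\infty)$. We write $P\in\mathcal P(D)$ if the following holds for every pixel $x$, every past $z_{<x}$, and every two values $a,a'$ of positive conditional probability. The laws $P(\cdot\mid z_{<x},Z_x=a)$ and $P(\cdot\mid z_{<x},Z_x=a')$ have a coupling with
$$
\mathbb P(Z_y\ne Z'_y)\le D(y-x)\qquad\text{for all }y>x .
$$

This is the bound $\bar D_{x,y}\le D(y-x)$ on the coupling matrix of Chazottes et al. (2007). We impose it on the pair $(S,Y)$, whereas Viti & Holler consider the labels given the bins. Their condition alone cannot suffice for our goal: in both of our lower bounds, the labels are independent given the bins.

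All scales below are powers of two. Let $\mathcal C_L$ be the partition of $\Omega$ induced by the grid cubes $Lu+\{1,\dots,L\}^d$, $u\in\mathbb Z^d$. We call its cells *$L$-cubes*, including those truncated by the boundary. The partitions are nested. Write $P_C$ for the marginal on $C$, and put
$$
P^{[L]}=\bigotimes_{C\in\mathcal C_L}P_C .
$$
Let $d_H$ be the fraction of pixels at which two fields differ. Let $\bar d(P,Q)$ be the minimum of $\mathbb E\,d_H$ over couplings of $P$ and $Q$.

A *modulus* is a positive non-increasing function $\eta$ of the scale that tends to zero. Define
$$
\mathcal M(\eta)=\{P:\ \bar d(P,P^{[L]})\le\eta(L)\text{ for every }L\}.
$$

**Lemma 2.2** (Block approximation).

(a) If $P\in\mathcal P(D)$, then
$$
\bar d(P,P^{[L]})\le\sum_{v\neq0}D(v)\min\{1,|v|_1/L\}.
$$
Hence, for summable $D$, we have $\mathcal P(D)\subset\mathcal M(\eta)$ with a modulus that does not depend on $\Omega$.

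(b) If $Z$ is a translation-equivariant measurable function of an i.i.d. field on $\mathbb Z^d$, its restrictions to all boxes belong to a single class $\mathcal M(\eta)$.

The main results use only membership in $\mathcal M(\eta)$.

### 2.2 Transport to independent cubes

An *$L$-local channel* applies a Markov kernel to the scores of each $L$-cube, independently across cubes and without seeing the labels. With natural logarithms, put
$$
\omega(t)=t\log(4eB^2/t)\quad(0<t\le1),\qquad \omega(0)=0,\qquad \omega(t)=\omega(1)\quad(t>1).
$$

Fix a modulus $\eta$ and $\delta\in(0,1/2)$. Choose scales $\ell<\ell_1<\ell_2<\cdots$ such that
$$
\eta(\ell)\le\delta,\qquad \ell^d\sqrt{\omega(\eta(\ell_k))}\le\delta\,2^{-k-1}.\tag{1}
$$
Given $P\in\mathcal M(\eta)$, let $\nu$ be the law of the scores under $P^{[\ell]}$, and set $W^{(0)}=S$.

To obtain $W^{(k)}$, treat each $\ell_k$-cube $C$ separately. Take a $\bar d$-optimal coupling of the law of $W^{(k-1)}_C$ with $\nu_C$, and draw $W^{(k)}_C$ from its conditional distribution given $W_C^{(k-1)}$. Patterns of probability zero are left unchanged. Thus $S\mapsto W^{(k)}$ is an $\ell_k$-local channel, and its kernel on $C$ depends only on $P_C$.

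**Proposition 2.3** (Transport). The sequence $W^{(k)}$ is eventually equal to a field $W$ of law $\nu$. In particular, the $\ell$-cubes of $W$ are independent. For all $k\ge1$,
$$
\mathbb E\,d_H(S,W^{(k)})\le2\delta,\qquad \mathbb E\,d_H(W^{(k)},W)\le2^{-k}.
$$
The law of $(W,Y)$ belongs to $\mathcal M(\eta')$, for a modulus $\eta'$ depending only on $d,B,\eta,\delta$.

A single transport of $S$ to $\nu$ would also give independent cubes. Proceeding scale by scale is what keeps the *pair* $(W,Y)$ weakly dependent.

### 2.3 Main Theorem

Put $J=\lceil\delta^{-2}\rceil$ and $L_0=\ell$. For $j=1,\dots,J$, choose scales $L_{j-1}<M_j<L_j$, first $M_j$ and then $L_j$, such that
$$
L_{j-1}^d\,\eta'(M_j)\le\delta,\qquad J M_j^d\,\omega(\eta'(L_j))\le\delta^3/2 .\tag{2}
$$
Set $\sigma=\delta^3/(2JL_J^d)$, and write $C_j(x)$ for the $L_j$-cube containing $x$.

Erase each $L_0$-cube with probability $\delta$. For $1\le j\le J$, erase each $L_j$-cube with probability $\delta/J$. All these decisions are independent. Let $K$ be the set of surviving pixels, so that $\mathbb P(x\notin K)\le2\delta$.

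**Theorem 2.4** (Locality after erasure). Suppose that the law of $(W,Y)$ belongs to $\mathcal M(\eta')$ and that $W$ has independent $\ell$-cubes. Let $V$ be any finite-valued random variable with entropy $H(V)\le\sigma m$, and let the erasures be independent of $(W,Y,V)$. Then
$$
\boxed{\ \frac1m\sum_x\mathbb E\,\mathrm{Var}\big(Y_x\mid K,W_{K\cap C_J(x)}\big)\le\frac1m\sum_x\mathbb E\,\mathrm{Var}\big(Y_x\mid K,W_K,V\big)+5\delta .\ }
$$

A window of bounded size is therefore almost as informative as the whole image together with any side information of small entropy per pixel.

The two kinds of erasure have different roles. Erasing small cubes makes the posterior mean essentially a low-degree function of independent variables. Such a function can ignore one of the $J$ annuli around $x$. Erasing large cubes ensures that what lies beyond this annulus is almost independent of what lies inside it.

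## 3 Calibration Guarantees

### 3.1 Calibrator

Fix a modulus $\eta$ and $\varepsilon\in(0,1)$. Use the constructions of Section 2 with modulus $5\eta$ and $\delta=\varepsilon/8$. Choose $k$, and put $L=\ell_k$ and $\tau=2^{1-k}$, so that
$$
L\ge L_J,\qquad L_J^d\,\tau\le\delta,\qquad\omega(\tau)\le\sigma .\tag{3}
$$
None of these parameters depends on $\Omega$.

**Algorithm 1: the predictor $h^Q$ for a reference law $Q$**

*Input:* the marginals of $Q$ on the $L$-cubes, and a test score map $S$.

1. Apply to $S$ the channel $S\mapsto W^{(k)}$ constructed from $Q$.
2. Draw the surviving set $K$.
3. At each pixel $x$, return the $Q$-probability that $Y_x=1$ given the observed pattern of $W^{(k)}$ on $K\cap C_J(x)$. Return $1/2$ if the pattern has probability zero.

The calibrator takes these marginals to be empirical laws. Step 3 is then histogram binning on patterns of perturbed scores. Each $L$-cube is processed separately, so for fixed parameters and sample size the running time is linear in $m$.

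### 3.2 Calibration Guarantees Theorems

A map $g:A^\Omega\to[0,1]^\Omega$ has *radius* $\rho$ if $g_x$ depends only on the scores within $\ell^\infty$-distance $\rho$ of $x$. The original scores and every pixel-wise recalibration have radius zero.

**Theorem 3.1** (Robust guarantee). Let $Q\in\mathcal M(5\eta)$, and let $P$ be any law with $L^d\,\bar d(P,Q)\le2^{-k}$. Then, for every $\rho\ge0$ and every $g$ of radius $\rho$,
$$
\mathrm{CE}_P(h^Q)\le\varepsilon,\qquad \mathrm{Br}_P(h^Q)\le\mathrm{Br}_P(g)+(2\rho+1)^d\varepsilon .\tag{4}
$$

**Theorem 3.2** (Whole-map calibration guarantees). Fix $d,B$, a modulus $\eta$, and $\varepsilon,\alpha\in(0,1)$. There are $M,n_0,m_0$, depending only on these quantities, with the following properties.

(a) For every box $\Omega$ and every $n\ge n_0$, a calibrator using $n$ images attains (4) with probability at least $1-\alpha$ for every $P\in\mathcal M(\eta)$. In particular, it is $(\varepsilon,\alpha)$-calibrated.

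(b) Suppose that $P$ is also the restriction of a translation-invariant law and that all sides of $\Omega$ are at least $M$. Then a calibrator with the same guarantee exists whenever $nm\ge m_0$.

By Lemma 2.2, both statements apply to $\mathcal P(D)$ for every summable $D$.

Part (b) justifies counting pixels as calibration data: only their total number matters. The next statement returns to the two questions of Viti & Holler.

**Corollary 3.3** (Regions and conditional independence). Suppose that $\mathrm{CE}_P(h)\le\varepsilon$. For every rule that selects disjoint regions $\Lambda_1,\Lambda_2,\dots$ from the map $h$,
$$
\mathbb E\sum_i\frac1m\Big|\sum_{x\in\Lambda_i}\big(\mathbb E[Y_x\mid h]-h_x\big)\Big|\le\sqrt\varepsilon .
$$
Moreover,
$$
\frac1m\sum_x\mathbb E\big(\mathbb E[Y_x\mid h]-\mathbb E[Y_x\mid h_x]\big)^2\le\varepsilon .
$$

The first bound controls the size-weighted calibration error of the selected regions. The second shows that conditional independence holds approximately for the output, whether or not it holds for the input.

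Under faster decay, the transport step can be replaced by blank corridors.

**Theorem 3.4** (Explicit sample size). Put $\theta(w)=\sum_{|v|_\infty>w}D(v)$. Suppose that an integer $w\ge0$ and a scale $R$ satisfy
$$
2dw/R\le\varepsilon/4,\qquad R^d\,\omega(\theta(w))\le\varepsilon^2/16 .
$$
Then, on every box, $n\ge2B^{R^d}/(\alpha\varepsilon)$ images suffice for $(\varepsilon,\alpha)$-calibration on $\mathcal P(D)$.

If $D(v)=O(|v|^{-s})$ with $s>2d$, one can take $R=\mathrm{poly}(1/\varepsilon)$. For a stretched exponential $D(v)=O(e^{-c|v|^b})$, the form fitted by Viti & Holler, the sample size is
$$
\alpha^{-1}\exp\big(O(\varepsilon^{-d}\log^{d/b}(1/\varepsilon))\big).
$$

## 4 Lower Bounds

Both bounds hold for arbitrary randomized calibrators, including those whose predictors read the whole score map.

**Theorem 4.1** (Non-summable dependence). For every $d\ge1$ and $\kappa>0$ there are a finite set of bins $A$ and constants $\varepsilon_0,c>0$ with the following property. Let $D(v)=\kappa|v|_\infty^{-d}$ and $\Omega=\{1,\dots,N\}^d$, with $N$ sufficiently large. Every $(\varepsilon_0,1/2)$-calibrated calibrator on $\mathcal P(D)$ uses at least $cm$ images.

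In the construction, each label depends on an address obtained by following a chain of pointers through the scores. The scores form a code that protects these addresses. Every accurate output therefore reveals most addresses, although their effect on the labels cannot be learned.

**Theorem 4.2** (Dependence on the tolerance). Let $D(v)=\mathbf 1\{|v|_1=1\}$. There are a set of four bins and a constant $c>0$ such that, for every sufficiently small $\varepsilon$, on some box every $(\varepsilon,1/2)$-calibrated calibrator on $\mathcal P(D)$ uses at least $e^{c/\varepsilon}$ images.

Theorems 3.2 and 4.1 give the following dichotomy.

**Corollary 4.3** (Threshold). Let $D(v)=\kappa|v|_\infty^{-s}$ with $\kappa>0$. Whole-map calibration on $\mathcal P(D)$ is possible, for every finite set of bins and all $\varepsilon,\alpha\in(0,1)$, with a number of images independent of the image size if and only if $s>d$.

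## 5 Conclusions and Limitations

A summable coupling profile for scores and labels allows calibration conditional on the entire output, with an arbitrarily small loss of accuracy and a sample size independent of the image size. Among power laws, the summability threshold is exact.

The guarantee averages over pixels and over the predictor's randomness. It concerns a user who sees the recalibrated map and not the raw scores. A bound on the dependence must be supplied. Necessity is proved for power laws and without a stationarity restriction.

The sample sizes are not practical. For $d<s\le2d$, our parameter choices give a bound triply exponential in $\varepsilon^{-2}$, while the lower bound is singly exponential. Determining the correct rate is open, and we report no experiments.

## References

- J.-R. Chazottes, P. Collet, C. Külske, F. Redig. Concentration inequalities for random fields via coupling. *Probab. Theory Relat. Fields*, 2007.
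- A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Relat. Fields*, 2021.
- M. Fishelson, M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.
- P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. *COLT*, 2024.
- C. Gupta, A. Podkopaev, A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*, 2020.
- C. Gupta, A. Ramdas. Distribution-free calibration guarantees for histogram binning without sample splitting. *ICML*, 2021.
- C. Gupta, A. Ramdas. Top-label calibration and multiclass-to-binary reductions. *ICLR*, 2022.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- C. Méasson, A. Montanari, R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory*, 2008.
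- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- D. Ornstein. *Ergodic Theory, Randomness, and Dynamical Systems*. Yale University Press, 1974.
- D. Ornstein, B. Weiss. How sampling reveals a process. *Ann. Probab.*, 1990.
- B. Peng. High dimensional online calibration in polynomial time. Preprint, 2025.
- P. Rebeschini, R. van Handel. Phase transitions in nonlinear filtering. *Electron. J. Probab.*, 2015.
- J. Tang. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695, 2027.
- J. Vaicenavicius et al. Evaluating model calibration in classification. *AISTATS*, 2019.
- B. Viti, M. Holler. Finite-sample calibration guarantees for binary segmentation. arXiv:2611.09120, 2026.

## A Proofs

### A.1 Preliminaries

We use the following facts.

**(F1)** Restricting a coupling to each cube gives $\bar d(P^{[L]},Q^{[L]})\le\bar d(P,Q)$. Thus, if $Q$ has independent $L$-cubes, then $\bar d(P,P^{[L]})\le2\bar d(P,Q)$.

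**(F2)** Applying the same $L$-local channel to the scores of two fields multiplies their $\bar d$ distance by at most $L^d$. Indeed, one can use identical outputs on the cubes where the inputs agree.

**(F3)** For binary $Y$, the quantity $\mathbb E\,\mathrm{Var}(Y\mid O)$ is the minimum of $\mathbb E(Y-g(O))^2$ over $[0,1]$-valued $g$. It is therefore $1$-Lipschitz in the law of $(Y,O)$ for the total variation distance TV.

**(F4)** Let $\beta(U;O)$ be the TV distance between the joint law of $(U,O)$ and the product of its marginals. Pinsker's inequality gives $\beta(U;O)\le\sqrt{I(U;O)/2}$.

**(F5)** (Marton, 1986.) If $\nu$ is a product of $q$ laws on finite sets, any law $\mu$ can be coupled with $\nu$ so that the expected number of differing factors is at most $\sqrt{q\,\mathrm{KL}(\mu\|\nu)/2}$.

For two coupled fields with values in $A\times\{0,1\}$, their *patch* records at each pixel either that they agree or their two values.

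**Lemma A.1.** If $\mathbb E\,d_H(U,U')\le t$, their patch has entropy at most $m\omega(t)$. Consequently, for $U\sim P$,
$$
\mathrm{KL}(P\|P^{[L]})=\sum_{C\in\mathcal C_L}H(U_C)-H(U)\le m\,\omega\big(\bar d(P,P^{[L]})\big).
$$

*Proof.* If the disagreement probability at $x$ is $t_x$, the patch at $x$ has entropy at most
$$
t_x\log(e/t_x)+t_x\log(4B^2)=\omega(t_x).
$$
Sum over $x$, using that $\omega$ is concave and non-decreasing. The field $U'$ is a function of $U$ and the patch, so $H(U')-H(U)\le m\omega(t)$. Take $U'\sim P^{[L]}$. ∎

**Lemma A.2.** Let $U=(U_1,\dots,U_q)$ and $V$ be finite-valued. Let $\mathcal T$ contain each index independently with probability $1-p$. Then
$$
\sum_i\mathbb E_{\mathcal T}\,I\big(U_i;\,U_{\mathcal T\setminus\{i\}},V\big)\le\frac1p\Big(\sum_iH(U_i)-H(U)+H(V)\Big),
$$
where each mutual information is computed for fixed $\mathcal T$.

*Proof.* Give the indices independent uniform times $t_i\in[0,1]$. The function
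$$
a_i(t)=\mathbb E\,I\big(U_i;U_{\{j\ne i:\,t_j<t\}},V\big)
$$
is non-decreasing. The chain rule, applied in time order, gives
$$
\sum_i\int_0^1a_i(t)\,dt=\sum_iH(U_i)-H(U\mid V).
$$
The left side is at least $p\sum_ia_i(1-p)$, and $H(U\mid V)\ge H(U)-H(V)$. ∎

### A.2 Proof of Lemma 2.2

(a) Let $C(x)$ be the $L$-cube containing $x$. For a pixel $x$, take copies $(Z^C)_{C\in\mathcal C_L}$ of $Z$ that coincide before $x$ and are conditionally independent from $x$ on. Paste them together, using $Z^C$ on $C$. At the first pixel this gives $P^{[L]}$, and after the last pixel it gives $P$.

Compare the constructions for $x$ and for its successor, given the common past. In the first, the copies draw independent values $a_C$ at $x$. In the second they share one value, which we may take to be $a_{C(x)}$. Use the same continuation for the copy indexed by $C(x)$. Couple the two continuations of every other copy by Definition 2.1, independently across copies.

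The pasted fields agree up to $x$ and on $C(x)$. At any other pixel $y$ they differ with probability at most $D(y-x)$. By the triangle inequality,
$$
m\,\bar d(P,P^{[L]})\le\sum_x\ \sum_{y>x,\ y\notin C(x)}D(y-x).\tag{5}
$$
Fewer than $N_i/L$ grid cuts cross $\Omega$ in direction $i$. For fixed $v$, at most $m|v|_1/L$ pairs $(x,x+v)$ in $\Omega$ are therefore separated by a cut. This proves the bound, which tends to zero by dominated convergence when $D$ is summable.

(b) Given $t>0$, choose $\rho$ such that $Z_0$ agrees, with probability at least $1-t$, with a function of the i.i.d. variables within distance $\rho$. Extend $\mathcal C_L$ to a partition of $\mathbb Z^d$ by prolonging the cuts that cross $\Omega$. For each cell, resample the i.i.d. field outside that cell, independently for different cells, and recompute $Z$ inside it.

The result has law $P^{[L]}$. It differs from $Z$ on an expected fraction at most $2t+2d\rho/L$ of $\Omega$. The infimum of these bounds over $t$ tends to zero as $L\to\infty$. ∎

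### A.3 Proof of Proposition 2.3

The optimal couplings on the cubes cost no more in total than any global coupling. Hence
$$
\mathbb E\,d_H(W^{(k)},W^{(k+1)})\le\bar d\big(\mathrm{Law}(W^{(k)}),\nu\big).
$$
For $k=0$ this is at most $\eta(\ell)\le\delta$.

For $k\ge1$, the field $W^{(k)}$ has marginal $\nu_C$ on each $\ell_k$-cube. Thus $\nu$ is the image of $P^{[\ell_k]}$ under the channel that produces $W^{(k)}$ from $P$. Data processing and Lemma A.1 give
$$
\mathrm{KL}\big(\mathrm{Law}(W^{(k)})\,\|\,\nu\big)\le m\,\omega(\eta(\ell_k)).
$$
The law $\nu$ is a product over at most $m$ cubes, each with at most $\ell^d$ pixels. By (F5) and (1),
$$
\mathbb E\,d_H(W^{(k)},W^{(k+1)})\le\ell^d\sqrt{\omega(\eta(\ell_k))}\le\delta2^{-k-1}.
$$
Once $\ell_k\ge\max_iN_i$, the field $W^{(k)}$ has law $\nu$ and later steps change nothing. Summing the costs proves both distance bounds.

Now take a scale $R\ge\ell_k$. Applying the $k$-th channel to $P^{[R]}$ gives a law with independent $R$-cubes. By (F2), this law is within $\ell_k^d\eta(R)+2^{-k}$ of the law of $(W,Y)$. By (F1), we may take
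$$
\eta'(R)=\min\Big\{1,\ 2\min_{k:\ \ell_k\le R}\big(\ell_k^d\eta(R)+2^{-k}\big)\Big\},
$$
where an empty minimum is infinite. This function is positive, non-increasing, and tends to zero. ∎

### A.4 Proof of Theorem 2.4

Write $U=(W,Y)$. For a deterministic set $F\subset\Omega$, put
$$
r_x(F)=\mathbb E\,\mathrm{Var}(Y_x\mid W_F,V),\qquad r^0_x(F)=\mathbb E\,\mathrm{Var}(Y_x\mid W_F).
$$
We must bound the average of $r_x^0(K\cap C_J(x))-r_x(K)$ over $x$ and $K$.

For a cube $C$, let $O_C=(W_{K\setminus C},V)$. All information quantities below are computed for fixed $K$. If $C\in\mathcal C_{L_j}$, then $K\setminus C$ lies in the other $L_j$-cubes that survived their own erasure decision. Lemmas A.1 and A.2 therefore give, for $1\le j\le J$,
$$
\sum_{C\in\mathcal C_{L_j}}\mathbb E_KI(U_C;O_C)\le\frac J\delta\big(\omega(\eta'(L_j))+\sigma\big)m.\tag{6}
$$
Since the cubes of $W$ are independent, Lemma A.2 also gives
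$$
\sum_{C\in\mathcal C_{L_J}}\mathbb E_KI(W_C;O_C)\le\frac J\delta\,\sigma m.\tag{7}
$$

*Step 1: a typical annulus can be removed.* Let $\Gamma_j(x)=C_j(x)\setminus C_{j-1}(x)$. We claim that
$$
\frac1{mJ}\sum_x\sum_{j=1}^J\mathbb E_K\big[r_x(K\setminus\Gamma_j(x))-r_x(K)\big]\le2\delta.\tag{8}
$$

Fix $x$, put $C=C_J(x)$, and condition on $K\setminus C$, which is independent of $K\cap C$. Let $\phi(W_C,O_C)$ be a $[0,1]$-valued version of $\mathbb E[Y_x\mid W_C,O_C]$.

Modify the law of $(Y_x,W_C,O_C)$ by making $W_C$ and $O_C$ independent, while keeping their marginals and the conditional mean $\phi$. This changes the law by $\beta(W_C;O_C)$ in TV. By (F3), it changes each risk in (8) by at most that amount.

Under the modified law, for fixed $O_C$, take the orthogonal Hoeffding decomposition $\phi=\sum_G\phi_G$ in the independent $L_0$-cubes of $W_C$. Here $G$ ranges over sets of such cubes, $|G|$ is the number of cubes, and $\sum_G\mathbb E\phi_G^2\le1$. Conditioning on the cubes in $K\cap C$ retains exactly the terms with $G\subset K$. Removing $\Gamma_j(x)$ therefore increases the risk by
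$$
\sum_{G\subset K,\ G\text{ meets }\Gamma_j(x)}\mathbb E\phi_G^2 .
$$
A set $G$ meets at most $|G|$ annuli, and $\mathbb P(G\subset K)\le(1-\delta)^{|G|}$. After summing over $j$ and averaging over $K\cap C$, the total increase is at most
$$
\sum_G|G|(1-\delta)^{|G|}\,\mathbb E\phi_G^2\le1/\delta .
$$
By (F4), Jensen's inequality and (7), the average of $\beta(W_{C_J(x)};O_{C_J(x)})$ over $x$ and $K$ is at most
$$
\sqrt{L_J^dJ\sigma/(2\delta)}=\delta/2 .
$$
The left side of (8) is thus at most $1/(\delta J)+\delta\le2\delta$.

*Step 2: the exterior of an annulus is uninformative.* For each $1\le j\le J$, we claim that
$$
\frac1m\sum_x\mathbb E_K\,\beta\big(U_{C_{j-1}(x)};O_{C_j(x)}\big)\le3\delta.\tag{9}
$$

Take a coupling $(U,U')$ in which $U'$ has independent $M_j$-cubes and $\mathbb E\,d_H(U,U')\le\eta'(M_j)$. For a fixed $C\in\mathcal C_{L_j}$, generate $U'_C$ from its conditional law given $U_C$ in this coupling, using fresh randomness. Independence of the smaller cubes and data processing give
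$$
\sum_{C'\in\mathcal C_{M_j},\ C'\subset C}I(U'_{C'};O_C)\le I(U'_C;O_C)\le I(U_C;O_C).\tag{10}
$$
If $C_{j-1}(x)\subset C'\subset C$, then (F4) gives
$$
\beta(U_{C_{j-1}(x)};O_C)\le2\,\mathbb P\big(U_{C_{j-1}(x)}\ne U'_{C_{j-1}(x)}\big)+\sqrt{I(U'_{C'};O_C)/2}.
$$
The average of the first term over $x$ is at most $2L_{j-1}^d\eta'(M_j)\le2\delta$. By Jensen's inequality, (10), (6) and (2), the average of the second term over $x$ and $K$ is at most
$$
\Big(\frac{JM_j^d}{2\delta}\big(\omega(\eta'(L_j))+\sigma\big)\Big)^{1/2}\le\delta .
$$
This proves (9).

*Step 3: conclusion.* The observation $(W_{K\setminus\Gamma_j(x)},V)$ consists of $W_{K\cap C_{j-1}(x)}$ and $O_{C_j(x)}$. If the latter were independent of $U_{C_{j-1}(x)}$, it would not affect the risk. Hence (F3) gives
$$
r^0_x(K\cap C_J(x))\le r^0_x(K\cap C_{j-1}(x))\le r_x(K\setminus\Gamma_j(x))+\beta\big(U_{C_{j-1}(x)};O_{C_j(x)}\big).
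$$
Average over $j$, $x$ and $K$, and apply (8) and (9). ∎

### A.5 Proofs of the Calibration Theorems

**Proof of Theorem 3.1.** Let $U^{(k)}=(W^{(k)},Y)$ and $U=(W,Y)$ be the fields of Proposition 2.3 under $Q$. Let $U^*=(W^*,Y^*)$ be obtained by applying the same $k$-th channel to a sample from $P$.

By (F2) and Proposition 2.3, these fields can be coupled so that
$$
\mathbb E\,d_H(U^*,U^{(k)})\le2^{-k},\qquad \mathbb E\,d_H(U^{(k)},U)\le2^{-k}.
$$
Let $V$ be the patch of $U$ and $U^*$. Lemma A.1 and (3) give $H(V)\le m\omega(\tau)\le\sigma m$. Draw $K$ independently, and use the notation of Section A.4.

The output $h=h^Q$ under $P$ is a function of $(K,W^*_K)$, and hence of $(K,W_K,V)$. By (F3),
$$
\frac1m\sum_x\mathbb E\,\mathrm{Var}(Y^*_x\mid h)\ge\frac1m\sum_x\mathbb E_K\,r_x(K)-\tau .\tag{11}
$$
For each of the two coupled pairs, the probability of a disagreement in $C_J(x)$ is at most $L_J^d\tau\le\delta$ on average over $x$. Under $Q$, the predictor is the conditional mean given its local observation. Therefore
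$$
\mathrm{Br}_P(h^Q)\le\mathrm{Br}_Q(h^Q)+\delta\le\frac1m\sum_x\mathbb E_K\,r_x^0(K\cap C_J(x))+2\delta.\tag{12}
$$
The calibration error equals the Brier score minus the left side of (11). Theorem 2.4 now yields
$$
\mathrm{CE}_P(h^Q)\le5\delta+2\delta+\tau\le8\delta=\varepsilon .
$$

For accuracy, put $q=(2\rho+1)^d$. Under $Q$, the value $g_x(S)$ can be reproduced from the local observation unless one of three things happens in its window:

- a score is changed;
- a pixel is erased;
- the window leaves $C_J(x)$.

Averaged over $x$, these events have probabilities at most $2q\delta$, $2q\delta$ and $2d\rho/L_J$. The last is at most $q\delta$, because $L_J\ge2^J\ge1/\delta$. Optimality of the conditional mean gives $\mathrm{Br}_Q(h^Q)\le\mathrm{Br}_Q(g)+5q\delta$.

Also $\mathrm{Br}_Q(g)\le\mathrm{Br}_P(g)+q\,\bar d(P,Q)\le \mathrm{Br}_P(g)+q\delta$. With (12), the excess Brier score is at most $7q\delta\le q\varepsilon$. ∎

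**Proof of Theorem 3.2.** Choose a scale $M\ge L$ with $2L^d\eta(M)\le2^{-k}$. We construct estimates $\hat P_C$ for $C\in\mathcal C_M$ such that, with probability at least $1-\alpha$,
$$
\Delta:=\frac1m\sum_{C\in\mathcal C_M}|C|\,\mathrm{TV}(\hat P_C,P_C)\le\eta(M).\tag{13}
$$
Put $Q=\bigotimes_C\hat P_C$. On this event, $\bar d(P,Q)\le2\eta(M)$. For a scale $R\le M$, (F1) and the triangle inequality give
$$
\bar d(Q,Q^{[R]})\le4\eta(M)+\eta(R)\le5\eta(R).
$$
For $R\ge M$ the distance is zero. Thus $Q\in\mathcal M(5\eta)$, and Theorem 3.1 applies.

It remains to establish (13). Let $\Sigma=(2B)^{M^d}$, which bounds the number of patterns on a cube.

(a) Let $\hat P_C$ be the empirical law over the $n$ images. Cauchy–Schwarz gives $\mathbb E\Delta\le\frac12\sqrt{\Sigma/n}$. Changing one image changes $\Delta$ by at most $1/n$. By the bounded-differences inequality, (13) holds with probability at least $1-\alpha$ once
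$$
n\ge n_0:=\big(\Sigma+2\log(1/\alpha)\big)/\eta(M)^2 .
$$

(b) All untruncated $M$-cubes have a common law $\mu$, and each image contains at least $m/(2M)^d$ of them. Let $\hat\mu$ be their pooled empirical law. Take $\hat P_C$ to be its translate, or the appropriate marginal when $C$ is truncated. Then $\Delta\le\mathrm{TV}(\hat\mu,\mu)$.

For a scale $M'\ge M$, couple each image with a sample from $P^{[M']}$. This changes an expected fraction at most $(2M)^d\eta(M')$ of the untruncated cubes. In the new sample, the cubes form independent groups of size at most $(M')^d$. The frequency of a pattern of probability $p$ therefore has variance at most $p(2MM')^d/(nm)$. Hence
$$
\mathbb E\Delta\le(2M)^d\eta(M')+\tfrac12\sqrt{\Sigma\,(2MM')^d/(nm)} .
$$
Choose $M'$, and then $m_0$, so that this is at most $\alpha\eta(M)$ whenever $nm\ge m_0$. Markov's inequality gives (13). ∎

**Proof of Corollary 3.3.** The first bound follows from the triangle and Cauchy–Schwarz inequalities. For the second, $\mathbb E[Y_x\mid h_x]$ is the best $L^2$ approximation of $\mathbb E[Y_x\mid h]$ by a function of $h_x$. It is therefore at least as close as $h_x$ itself. ∎

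**Proof of Theorem 3.4.** For $C\in\mathcal C_R$, let the core $C^\circ$ consist of its pixels at $\ell^\infty$-distance greater than $w$ from $\Omega\setminus C$. Keep each cube independently with probability $1-\varepsilon/4$.

At a pixel $x$ in a kept core, output the empirical frequency $\hat p_x$ of $Y_x=1$ among the calibration images with the same pattern $S_{C^\circ}$. Use $1/2$ for an unseen pattern and at all other pixels. Those other pixels form an expected fraction at most $\varepsilon/2$ of the image. They contribute at most $\varepsilon/8$ to the Brier score and to the calibration error.

Let $p_x=\mathbb E[Y_x\mid S_{C^\circ}]$. A pattern of probability $\pi$, seen $n'$ times, has mean squared estimation error at most $1/(2(n'+1))$. Since $\mathbb E[1/(n'+1)]\le1/(n\pi)$,
$$
\mathbb E(\hat p_x-p_x)^2\le B^{R^d}/(2n).
$$
By Markov's inequality, with probability at least $1-\alpha$ the estimation errors contribute at most $\varepsilon/4$ in total. Since $p_x$ predicts at least as well as $S_x$, this proves the accuracy requirement.

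Now repeat the proof of (5), counting disagreements only on the cores. Every displacement that contributes has length greater than $w$. The joint law of the cores can thus be coupled with the product of their laws with at most $m\theta(w)$ expected disagreements.

Let $I_C$ be the expected mutual information between $Z_{C^\circ}$ and the field on the other kept cores. Lemmas A.1 and A.2 give
$$
\sum_CI_C\le4m\,\omega(\theta(w))/\varepsilon .
$$
By Pinsker's inequality for Bernoulli laws, revealing those other cores reduces the expected conditional variance of $Y_x$, for $x\in C^\circ$, by at most $I_C/2$. The average reduction is at most $2R^d\omega(\theta(w))/\varepsilon\le\varepsilon/8$.

The output is a function of the set of kept cores and their scores. Hence $\mathrm{CE}_P(h)\le\varepsilon/8+\varepsilon/4+\varepsilon/8\le\varepsilon$. ∎

### A.6 Proofs of the Lower Bounds

For random fields write $\langle u,v\rangle=m^{-1}\sum_x\mathbb E[u_xv_x]$ and $\|u\|^2=\langle u,u\rangle$.

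Both constructions have the following form. Fix a law for $S$, with $A\subset[1/4,3/4]$, and a set $\Omega_0$ of $\mu m$ pixels. For $x\in\Omega_0$, fix a sign $\chi_x(S)\in\{\pm1\}$ and an *address* $T_x(S)$ that takes each value with probability at most $p$. Given tables of signs $\psi_x(\cdot)$, put
$$
\zeta_x(S)=\chi_x(S)\,\psi_x(T_x(S))\quad(x\in\Omega_0),\qquad \zeta_x(S)=0\quad(x\notin\Omega_0).
$$
Under $P_\psi$, the labels are independent given $S$, with means $S_x+\zeta_x(S)/4$.

**Lemma A.3.** Let $0<\gamma\le1/256$. Suppose that there is a decoder $\hat S$, from $[0,1]^\Omega$ to the support of $S$, such that every predictor with $\|h-S\|^2\le\gamma\mu$ satisfies
$$
\frac1{|\Omega_0|}\sum_{x\in\Omega_0}\mathbb P\big((T_x,\chi_x)(\hat S(h))\ne(T_x,\chi_x)(S)\big)\le\frac14 .
$$
If $np+\sqrt p\le\gamma/4$, no calibrator using $n$ images is $(\gamma\mu/2,1/2)$-calibrated on $\{P_\psi\}$.

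*Proof.* Draw $\psi$ uniformly. Condition on the calibration data, the calibrator's randomness, and the table entries at the addresses seen in the data. The predictor is then fixed, and the remaining entries are independent fair signs. We have
$$
\langle h-S,\zeta\rangle=\frac1m\sum_{x\in\Omega_0}\sum_t\psi_x(t)\,c_{x,t},\qquad|c_{x,t}|\le\mathbb P(T_x=t).
$$
For each $x$, the seen entries contribute at most $np$, and the unseen sum is centred with variance at most $p$. The expected absolute value is thus at most $\gamma\mu/4$. With probability at least $3/4$, we have $|\langle h-S,\zeta\rangle|\le\gamma\mu$.

On this event, suppose that the accuracy requirement holds. The identity
$$
\mathrm{Br}(h)-\mathrm{Br}(S)=\|h-S\|^2-\tfrac12\langle h-S,\zeta\rangle
$$
gives $\|h-S\|^2\le\gamma\mu$. The field $\hat\zeta=\zeta(\hat S(h))$ is a function of $h$, with $\|\hat\zeta\|^2=\mu$ and $\langle\hat\zeta,\zeta\rangle\ge\mu/2$. Hence
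$$
\sqrt{\mu\,\mathrm{CE}(h)}\ge\langle\hat\zeta,Y-h\rangle=\tfrac14\langle\hat\zeta,\zeta\rangle+\langle\hat\zeta,S-h\rangle\ge\frac\mu8-\sqrt\gamma\,\mu\ge\frac\mu{16}.
$$
So $\mathrm{CE}(h)\ge\mu/256>\gamma\mu/2$. The calibrator fails with probability at least $3/4$ on average over $\psi$, and therefore for some $\psi$. ∎

**Proof of Theorem 4.1.** Choose an integer $t\ge2^d/\kappa$ and put $a=t2^{dt}$. Let $k$ be the largest integer with $2^{kt}\le N/(8d)$; for large $N$ it is positive. Let $\Omega_0$ consist of the pixels all of whose coordinates exceed $2^{kt}$, so that $\mu\ge7/8$. Let $(\xi_x)$ be independent and uniform on $[a]=\{1,\dots,a\}$.

*Addresses.* Put $E_j=\{2^j,\dots,2^{j+1}-1\}^d$, which has $2^{dj}$ elements. For $1\le i\le k$, choose a map
$$
u_i:[a]^i\to\bigcup_{(i-1)t\le j<it}E_j
$$
under which a uniform input hits each point of $E_j$ with probability $1/(t2^{dj})$. This is possible because $t2^{dj}$ divides $a^i$. For $x\in\Omega_0$, set
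$$
x_0=x,\qquad x_i=x-u_i(\xi_{x_0},\dots,\xi_{x_{i-1}}),\qquad T_x=(\xi_{x_0},\dots,\xi_{x_k}),\qquad\chi_x=1.
$$
The pixels $x_i$ lie in $\Omega$, and their first coordinates strictly decrease. Thus $T_x$ is uniform, and we may take $p=a^{-k-1}\le(8d)^d/m$.

*Scores.* Put $q=(3a^2)^{16}$ and $B=aq$. Identify $[a]\times[q]$ with $B$ equally spaced points spanning $[1/4,3/4]$. For functions $\varphi_x:[a]^{k+1}\to[q]$, let
$$
S_x=(\xi_x,\varphi_x(T_x))\quad(x\in\Omega_0),\qquad S_x=(\xi_x,1)\quad(x\notin\Omega_0).
$$
We can choose the $\varphi_x$ so that
$$
\#\{x\in\Omega_0:T_x(\xi)\ne T_x(\xi')\}\ge m/8\quad\Longrightarrow\quad d_H(S(\xi),S(\xi'))>1/16.\tag{14}
$$
Indeed, choose them uniformly at random. A pair violating (14) has $\varphi_x(T_x(\xi))=\varphi_x(T_x(\xi'))$ at $m/16$ or more pixels with different addresses. This has probability at most $2^mq^{-m/16}$. A union bound over the $a^{2m}$ pairs gives at most $(2/3)^m<1$.

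*Coupling profile.* Generate the labels from independent uniform variables. Conditioning on $Z_{\le x}$ fixes $\xi_{\le x}$ and leaves all later symbols and uniform variables independent. Couple the two continuations by sharing them. A pixel $y>x$ can then differ only if its chain visits $x$.

This requires $y-x\in E_j$ for some $j<kt$, and it can happen only at the step $i$ with $(i-1)t\le j<it$. The preceding pixels of the chain all come after $x$ in raster order, so their symbols are still uniform. The probability of the visit is therefore at most
$$
\frac1{t2^{dj}}\le\frac{2^d}{t}\,|y-x|_\infty^{-d}\le D(y-x).
$$
Hence every $P_\psi$ belongs to $\mathcal P(D)$.

*Decoding.* Let $\hat S(h)$ be a nearest point to $h$ in the support of $S$, in Euclidean distance. Put $\gamma=1/(2560B^2)$. If $\|h-S\|^2\le\gamma\mu$, then $\|\hat S-S\|^2\le4\gamma$. The bins are at least $1/(2B)$ apart, so $\mathbb E\,d_H(\hat S,S)\le16B^2\gamma$. Thus $d_H(\hat S,S)>1/16$ has probability at most $1/10$. By (14), the expected fraction of incorrect addresses in $\Omega_0$ is at most $1/10+1/7<1/4$.

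Apply Lemma A.3 with $\varepsilon_0=7\gamma/16\le\gamma\mu/2$. A successful calibrator must have $np+\sqrt p>\gamma/4$. For large $N$, this gives $n\ge\gamma m/(8(8d)^d)$. ∎

**Proof of Theorem 4.2.** Let $A=\{1/4,5/12,7/12,3/4\}$, and let each score encode two signs $(s_x,t_x)$. All these signs are independent and fair. Let $\Omega_0$ consist of the last pixel, with address $T=(t_x)_{x\in\Omega}$ and sign $\chi=\prod_xs_x$. Then $\mu=1/m$ and $p=2^{-m}$.

Every pixel $x$ other than the last has a later neighbour $x'=x+e_i\in\Omega$. Couple the two continuations after $x$ by sharing all later signs and the uniform variables generating the labels, except that $s_{x'}$ is flipped when necessary to make $\chi\psi(T)$ agree. The decision to flip depends only on the two conditioned pasts and the later $t$-signs, so both marginals are correct. After $x$, the fields can differ only at $x'$. Thus $P_\psi\in\mathcal P(D)$.

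Decode by rounding each pixel to $A$, and put $\gamma=1/576$. An error at $x$ requires $|h_x-S_x|\ge1/12$. If $\|h-S\|^2\le\gamma/m$, the probability of any error is at most $144\gamma=1/4$.

Take a box with $m=\lfloor\gamma/(2\varepsilon)\rfloor$ pixels, so that $\varepsilon\le\gamma\mu/2$. By Lemma A.3, a successful calibrator has $n2^{-m}+2^{-m/2}>\gamma/4$. For small $\varepsilon$, this gives $n\ge e^{c/\varepsilon}$. ∎
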